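# Necessary and Sufficient Second Order Conditions for Quadratic Growth in State-Constrained Elliptic Boundary Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the boundary control of an elliptic equation whose boundary condition is monotone in the state and nonlinear in both state and control. We impose bounds on the control, a set constraint on the state, and pointwise state bounds up to the boundary. For $C^2$ data with bounded derivatives we give a second order condition that implies local quadratic growth in $L^2$. Under the Zowe–Kurcyusz regularity condition it is equivalent to such growth. The contact set is arbitrary, multipliers need not be unique, and the adjoint state may be unbounded. The nonlinearity is not restricted further in dimension $n\le3$, nor for $n=4$ in $C^1$ domains. In the remaining cases we assume an inequality for its mixed derivative near boundary contact points. The exponent in this inequality is sharp for smooth domains.

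**Key words.** Boundary control, semilinear elliptic equations, state constraints, no-gap second order conditions

**AMS subject classifications.** 49K20, 35J25

## 1. Introduction

Quadratic growth of the objective is the usual starting point for the stability analysis and the discretization of nonconvex control problems. One would therefore like a second order condition that holds exactly when this growth does.

Casas, Tröltzsch and Unger [9, Theorem 5.1] proved a sufficient condition for state-constrained elliptic boundary control. They assume a regularity condition, coercivity of the Hessian of the Lagrange function on an extended cone, and a hypothesis tying the nonlinearity to the integrability of the adjoint state. Growth is obtained in an $L^\infty$-neighborhood. State constraints may reach the boundary only for $n=2$, and then the control has to enter linearly unless a weighted coercivity condition is imposed.

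Casas, de los Reyes and Tröltzsch [6] passed to a non-extended critical cone, again with $n=2$ for boundary control. Extended cones are used for parabolic problems with $n\le3$ in [7] and [5]. Gap-free conditions are known for finitely many pointwise constraints [4]. Bayen, Bonnans and Silva [1] characterized quadratic growth of strong minima without pointwise state constraints.

With infinitely many constraints, the Hessian alone does not decide the question, because of the envelope effect of Kawasaki [14]. The resulting curvature term closes the gap under structural hypotheses on the contact set [2]. The abstract characterization of Christof and Wachsmuth [11] needs no such hypotheses, but its curvature is an infimum over feasible sequences of the nonlinear problem itself.

In this paper we close the gap for the boundary control problem of [9], with pointwise bounds on the closed domain and an arbitrary contact set. Under assumptions (A1)–(A3) below, Theorem 5.1 gives a condition that is sufficient for quadratic growth, and necessary if the regularity condition of [9] holds. The condition uses only the adjoint equation at the reference pair, second derivatives at this pair, and a pointwise minimization of the Hamiltonian. It involves a supremum over approximate multipliers, so every trial family gives an explicit sufficient condition. Section 6 derives the Hessian condition and the envelope term in this way, and shows that (A3) cannot be dropped.

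The proof has two main ingredients. A commutator estimate for the Green operator controls the Taylor remainder uniformly over approximate multipliers, although their adjoint states are unbounded. A fixed point argument then constructs the approximate multipliers needed for necessity.

Several ideas are borrowed. Growth of the Hamiltonian is used as in [1]. Growth up to the constraint violation goes back to Levitin, Milyutin and Osmolovskii [15], and duality of second order difference quotients to Rockafellar [16]. The observation that a large adjoint state pins down the control is exploited in [8].

There are two limitations. Our condition is in general a limit formula, not a closed expression. Also, we assume bounded derivatives of the data, whereas [9] admits some unbounded coefficients.

## 2. The optimal control problem

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded Lipschitz domain with boundary $\Gamma$. We minimize

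$$J(u)=F(y)+\int_\Gamma g(x,y,u)\,dS \tag{2.1}$$

subject to the state equation

$$-\Delta y+y=0\ \text{ in }\Omega,\qquad \partial_\nu y=b(x,y,u)\ \text{ on }\Gamma, \tag{2.2}$$

the state constraints

$$E(y)\in K,\qquad y_a\le y\le y_b\ \text{ in }\overline\Omega, \tag{2.3}$$

and $u\in\mathcal U=\{u\in L^\infty(\Gamma): u(x)\in U(x)\text{ a.e.}\}$, where $U(x)=[u_a(x),u_b(x)]$ and $u_a,u_b\in L^\infty(\Gamma)$.

Here $K$ is a closed convex subset of a separable Banach space $Z$. Its interior may be empty, so equality constraints are included. The functions $-y_a$ and $y_b$ are lower semicontinuous with values in $(-\infty,\infty]$, and $y_a<y_b$.

We fix a feasible pair $(\bar y,\bar u)$, with compact contact sets $\Sigma_a=\{\bar y=y_a\}$ and $\Sigma_b=\{\bar y=y_b\}$. For a function $\psi(x,y,u)$ we write

$$\bar\psi(x)=\psi(x,\bar y(x),\bar u(x)),\qquad \Delta\psi(x,u)=\psi(x,\bar y(x),u)-\bar\psi(x).$$

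The norm of $L^p(\Gamma)$ is $\|\cdot\|_p$, and $(\cdot,\cdot)$ is the inner product of $L^2(\Gamma)$. Integrals without a stated measure are taken over $\Gamma$ with respect to $dS$.

**(A1)** The functions $b,g$ are measurable in $x$ and $C^2$ in $(y,u)$. For bounded $(y,u)$, their first and second derivatives are bounded and continuous, uniformly in $x$. Moreover $b_y\le0$, $g(\cdot,0,0)\in L^1(\Gamma)$, and $b(\cdot,0,0)\in L^p(\Gamma)$ for some $p>n-1$.

**(A2)** The maps $F:C(\overline\Omega)\to\mathbb R$ and $E:C(\overline\Omega)\to Z$ are $C^2$. For some compact $A\subset\Omega$ put $|z|_p=\|z\|_{C(A)}+\|z\|_{L^p(\Omega)}+\|z\|_p$. Both $\Psi=F$ and $\Psi=E$ satisfy

$$\|\Psi'(\bar y)z\|\le C|z|_1,\qquad \|\Psi''(\bar y)(z_1,z_2)\|\le C|z_1|_2|z_2|_2,$$

and $\|(\Psi''(y)-\Psi''(\bar y))(z,z)\|\le o(1)|z|_2^2$ as $y\to\bar y$ in $C(\overline\Omega)$.

Let $N_0$ be the Neumann function of $-\Delta+1$. For $n\ge3$ we fix $\alpha\in(0,1)$ such that, for $x,\xi,\eta\in\overline\Omega$,

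$$|N_0(x,\eta)-N_0(\xi,\eta)|\le C|x-\xi|^\alpha|x-\eta|^{2-n-\alpha}\quad\text{if }2|x-\xi|\le|x-\eta|. \tag{2.4}$$

Some $\alpha>0$ is available in every Lipschitz domain, and every $\alpha<1$ in a $C^1$ domain (Appendix 7.1). For $n=2$, take any $\alpha\in(0,1)$.

**(A3)** There are an open set $O\supset(\Sigma_a\cup\Sigma_b)\cap\Gamma$ and $\theta\in[0,1]$ with

$$(n-2)\theta>n-3-2\alpha \tag{2.5}$$

such that, for a.e. $x\in O\cap\Gamma$ and all $u\in U(x)$,

$$|\Delta b_y(x,u)|^2\le C|\Delta b(x,u)|^\theta\,|u-\bar u(x)|^{2-\theta}. \tag{2.6}$$

**Remark 2.1.** For $\theta=0$, (2.6) follows from (A1). Hence (A3) is no restriction if $n\le3$, or if $n=4$ and $\Gamma$ is $C^1$. In every dimension it holds with $\theta=1$ if $b=b_1(x,y)+b_2(x,u)$, or if $|b_u|\ge c>0$, or if the contact sets do not meet $\Gamma$.

## 3. The state equation, first order conditions

Put $k(x,\xi)=|x-\xi|^{2-n}$ for $n\ge3$ and $k(x,\xi)=\log(2\operatorname{diam}\Omega/|x-\xi|)$ for $n=2$. Let $N$ be the Green function of $-\Delta+1$ with boundary operator $\partial_\nu-\bar b_y$. It is symmetric, and continuous on $\overline\Omega\times\overline\Omega$ off the diagonal. By Appendix 7.1 it satisfies (2.4) for $n\ge3$, and

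$$\max\{0,\,ck-C\}\le N\le Ck. \tag{3.1}$$

For a measure $m$ on $\overline\Omega$ we write $Nm=\int N(\cdot,\xi)\,dm(\xi)$, and likewise $km$. A function $f$ on $\Gamma$ is identified with $f\,dS$. Cutting off the singularity of the kernel shows that $N$ is compact from $L^p(\Gamma)$, $p>n-1$, into $C(\overline\Omega)$, and from $L^2(\Gamma)$ into the completion of $C(\overline\Omega)$ under $|\cdot|_2$. It also shows that $N$ maps weak\* convergent sequences of measures to convergent sequences in $L^1(\Gamma)$.

The linearized state for $v\in L^2(\Gamma)$ is $z_v=N(\bar b_uv)$. The derivatives at $\bar y$ in (A2) extend by continuity to these functions.

**Relaxed controls.** Let $\mathcal Y$ be the set of measurable families $\pi=(\pi_x)$ of probability measures on $U(x)$. In the weak\* topology it is convex, compact and metrizable, and $\mathcal U$ is dense in it [17, Chapter IV]. We put

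$$[\psi]_\pi(x)=\int\psi(x,u)\,d\pi_x(u),\qquad \|\pi-\hat u\|^2=\int[\,|u-\hat u|^2]_\pi\quad(\hat u\in\mathcal U).$$

Replacing $b,g$ by $[b]_\pi,[g]_\pi$ defines a unique state $y_\pi\in H^1(\Omega)\cap C(\overline\Omega)$, see [3], and a cost $J(\pi)$. Set $z=y_\pi-\bar y$ and

$$\varrho^b=[b(\cdot,y_\pi,u)-b(\cdot,\bar y,u)]_\pi-\bar b_yz,$$

and define $\varrho^g$ in the same way. Then

$$z=Nf,\qquad f=[\Delta b]_\pi+\varrho^b,\qquad |z|\le C\,k[\,|u-\bar u|\,]_\pi . \tag{3.2}$$

The inequality follows by comparison, since $z$ also solves a Robin problem with a nonnegative coefficient and datum $[\Delta b]_\pi$. In particular $|z|_2\le C\|\pi-\bar u\|$, and $z\to0$ uniformly as $\|\pi-\bar u\|\to0$. Compactness of $N$ and uniqueness of the state show that $y_\pi$ and $J(\pi)$ are continuous on $\mathcal Y$.

**Dual variables.** We write (2.3) as $G(y):=(E(y),y)\in\mathbf K$ in the space $\mathbf Z=Z\times C(\overline\Omega)$, with the maximum of the two norms. The constraint violation is $V(\pi)=\operatorname{dist}(G(y_\pi),\mathbf K)$. For $\ell=(z^*,\mu)\in\mathbf Z^*$ let

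$$\begin{aligned}s(\ell)&=\sup_{\kappa\in\mathbf K}\langle\ell,\kappa-G(\bar y)\rangle\\&=\sup_{\kappa\in K}\langle z^*,\kappa-E(\bar y)\rangle+\int(y_b-\bar y)\,d\mu^++\int(\bar y-y_a)\,d\mu^- .\end{aligned} \tag{3.3}$$

All three terms are nonnegative. By convex duality, for $M>0$,

$$MV(\pi)=\max_{\|\ell\|\le M}\{\langle\ell,G(y_\pi)-G(\bar y)\rangle-s(\ell)\}. \tag{3.4}$$

With $\Phi_\ell=F+\langle\ell,G\rangle$, the adjoint state and the Hamiltonian are

$$\varphi_\ell=N(\Phi_\ell'(\bar y)+\bar g_y),\qquad H^\ell=g+\varphi_\ell\,b .$$

Since $|Nf|_1\le C\|f\|_1$, (A2) and duality give $\|\varphi_\ell-N\mu\|_\infty\le C(1+\|\ell\|)$. For $p\in L^2(\Gamma)$ we define the *defect*

$$D(\ell,p)=s(\ell)+\int\max_{u\in U(x)}\{p(x)(u-\bar u(x))-\Delta H^\ell(x,u)\}. \tag{3.5}$$

It is nonnegative and convex. It is sequentially lower semicontinuous for weak\* convergence of $\ell$ and strong convergence of $p$. The set

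$$\Lambda=\{\ell: D(\ell,0)=0\}$$

consists of the multipliers that satisfy complementary slackness and Pontryagin's minimum condition. Thus $D(\ell,p)$ measures the failure of these first order conditions for the tilted cost $J(u)-(p,u)$.

Finally, (3.2) and the symmetry of $N$ give, for all $\pi$ and $\ell$,

$$J(\pi)-J(\bar u)+\langle\ell,G(y_\pi)-G(\bar y)\rangle=\int[\Delta H^\ell]_\pi+r_\ell(\pi), \tag{3.6}$$

where

$$r_\ell(\pi)=\int(\varrho^g+\varphi_\ell\varrho^b)+\Phi_\ell(y_\pi)-\Phi_\ell(\bar y)-\Phi'_\ell(\bar y)z .$$

## 4. Regularity condition and estimates of the remainder

The regularity condition of Zowe and Kurcyusz [18] reads

$$\textbf{(R)}\qquad \{G'(\bar y)z_v: v\in\operatorname{cone}(\mathcal U-\bar u)\}-\operatorname{cone}(\mathbf K-G(\bar y))=\mathbf Z .$$

It enters only through the following lemma, proved in Appendix 7.3.

**Lemma 4.1.** *Assume (A1), (A2) and (R). For each $u\in\mathcal U$ sufficiently close to $\bar u$ in $L^2(\Gamma)$ there is a feasible $\tilde u$ with $|J(\tilde u)-J(u)|+\|\tilde u-u\|_2^2\le CV(u)$.*

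In the rest of this section we assume (A1)–(A3). We consider $\ell=(z^*,\mu)$ with $\|\ell\|\le M$ and $s(\ell)<\infty$, and put $w=1+k|\mu|$. Constants may depend on $M$, but not on $\ell$ or $\pi$. The next lemma is the commutator estimate; it is proved in Appendix 7.2.

**Lemma 4.2.** *There are $p_0>1$ and $\sigma>2$, independent of $\ell$, and an integral operator $T$ on $\Gamma$ with nonnegative kernel, such that*

$$\|Tf\|_{p_0}\le C\|f\|_1,\qquad\|w^{-\theta/2}Tf\|_\sigma\le C\|f\|_2 . \tag{4.1}$$

*Whenever $wf\in L^1(\Gamma)$, the function $z=Nf$ satisfies*

$$w|z|\le k(|z|\,|\mu|)+T(w|f|)\quad\text{a.e. on }\Gamma. \tag{4.2}$$

We first compare $w$ with $\varphi_\ell$. Choose $\eta>0$ so small that the compact sets $\{y_b-\bar y\le\eta\}$, $\{\bar y-y_a\le\eta\}$ and $\Gamma\setminus O$ are pairwise disjoint. Let $\mu'$ be the restriction of $\mu^+$ to the first set minus the restriction of $\mu^-$ to the second. By (3.3), the function $w_0=k|\mu-\mu'|$ satisfies $\|w_0\|_1\le Cs(\ell)$.

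Every point is at a fixed positive distance from one of the first two sets. Hence $N|\mu'|\le|N\mu'|+C$, and (3.1) yields

$$|\varphi_\ell|\le Cw,\qquad w\le C(1+|\varphi_\ell|+w_0),\qquad w\le C+w_0\ \text{ on }\Gamma\setminus O. \tag{4.3}$$

Consequently, for $u\in U(x)$,

$$\begin{aligned}w|\Delta b|&\le C(|\Delta H^\ell|+w_0+|u-\bar u|),\\ w^\theta|\Delta b_y|^2&\le C(|\Delta H^\ell|+w_0+|u-\bar u|^2).\end{aligned} \tag{4.4}$$

The first line follows from $\varphi_\ell\Delta b=\Delta H^\ell-\Delta g$. In $O$, the second follows from the first, (2.6), Young's inequality and the boundedness of $u-\bar u$. Outside $O$ it follows from (4.3).

The first order terms are measured by

$$X_\ell(\pi)=\int[\,|\Delta H^\ell|\,]_\pi+\int|z|\,d|\mu|+s(\ell).$$

We have $z^+\le y_b-\bar y+V(\pi)$ and $z^-\le\bar y-y_a+V(\pi)$, and $E(y_\pi)$ has distance at most $V(\pi)$ from $K$. So (3.3) gives

$$\int|z|\,d|\mu|\le-\langle\ell,G(y_\pi)-G(\bar y)\rangle+2s(\ell)+2\|\ell\|V(\pi). \tag{4.5}$$

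Together with (3.6), this implies

$$X_\ell(\pi)\le J(\pi)-J(\bar u)+2\|\ell\|V(\pi)+2\int[(\Delta H^\ell)^-]_\pi+3s(\ell)-r_\ell(\pi). \tag{4.6}$$

**Lemma 4.3.** *There are $\tau_0>0$ and $p_1>1$ such that, for $\tau=\|\pi-\bar u\|\le\tau_0$ and $X=X_\ell(\pi)$,*

$$|r_\ell(\pi)|\le\tfrac14X+C\tau^2,\qquad\|\varphi_\ell\varrho^b\|_{p_1}\le C(X+\tau^2). \tag{4.7}$$

*Moreover, the function $f$ in (3.2) satisfies $w|f|\le C[\,|u-\bar u|\,]_\pi+e$ with $\|e\|_1\le C(X+\tau^2)$.*

*Proof.* Put $d=[\,|\Delta b_y|\,]_\pi+|z|$ and $R=w|z|d\in L^1(\Gamma)$. Then $w|\varrho^b|\le CR$. By (4.4), the bound for $w|f|$ holds with $e=C([\,|\Delta H^\ell|\,]_\pi+w_0+R)$. Lemma 4.2 now gives $w|z|\le a_1+w^{\theta/2}a_2$, where

$$\|a_1\|_{p_0}\le C(X+\|R\|_1),\qquad\|a_2\|_\sigma\le C\tau .$$

Here we take $p_0$ so close to $1$ that $k(\cdot,\xi)$ is bounded in $L^{p_0}(\Gamma)$. It follows that

$$R\le d\,a_1+w^{\theta/2}d\,a_2. \tag{4.8}$$

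From (4.4) and $w^\theta z^2\le R$ we get $\|w^{\theta/2}d\|_2^2\le C(X+\tau^2+\|R\|_1)$. Since $d$ is uniformly bounded and $\|d\|_2\le C\tau$, we have $\|d\|_{p_0'}\to0$ as $\tau\to0$. Integration of (4.8) gives

$$\|R\|_1\le o(1)(X+\|R\|_1)+C\tau(X+\tau^2+\|R\|_1)^{1/2}.$$

By Young's inequality, for every $\varepsilon>0$ and small $\tau$ we have $\|R\|_1\le\varepsilon X+C_\varepsilon\tau^2$. This proves the bound for $e$. It also proves the first estimate in (4.7), because $|r_\ell(\pi)|\le C(\|R\|_1+\tau^2)$. The second follows from (4.8) with $p_1=\min\{p_0,2\sigma/(\sigma+2)\}$. ∎

Now let $s(\ell)=0$, so that $w_0=0$. Suppose $v\in L^2(\Gamma)$ vanishes wherever $u_a=u_b$ or $\bar H^\ell_u\ne0$. On $\{v\neq0\}$ we have $\varphi_\ell\bar b_u=-\bar g_u$, and (2.6) gives $\bar b_{yu}^2\le C|\bar b_u|^\theta$ on $O\cap\{v\ne0\}$. Hence, by (4.3),

$$w|\bar b_uv|+w^{\theta/2}|\bar b_{yu}v|\le C|v|. \tag{4.9}$$

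In particular $z_v\in L^1(|\mu|)$. Let $W_\ell$ be the space of all such $v$ with $z_v=0$ $|\mu|$-a.e. On $W_\ell$ we define

$$B_\ell(v)=\int\Big(\bar H^\ell_{yu}\,v\,z_v+\tfrac12\bar H^\ell_{yy}\,z_v^2\Big)+\tfrac12\Phi_\ell''(\bar y)(z_v,z_v).$$

We shall use the following consequence of Egorov's theorem.

**(E)** If $a_j\to a$ in measure, $f_j\rightharpoonup f$ in $L^1(\Gamma)$, and $(a_jf_j)$ is uniformly integrable, then $af$ is integrable and $\int a_jf_j\to\int af$.

**Lemma 4.4.** *The form $B_\ell$ is well defined on $W_\ell$, and $|B_\ell(v)|\le C\|v\|_2^2$. If $s(\ell_j)=0$, $\ell_j\rightharpoonup^*\ell$, and $W_{\ell_j}\ni v_j\rightharpoonup v\in W_\ell$, then $B_{\ell_j}(v_j)\to B_\ell(v)$.*

*Proof.* By Lemma 4.2 and (4.9), $w|z_v|\le w^{\theta/2}a$ with $\|a\|_\sigma\le C\|v\|_2$. Therefore

$$w(|\bar b_{yu}vz_v|+z_v^2)\le C|v|a+a^2,$$

and the right side has $L^{p_1}$-norm at most $C\|v\|_2^2$. The terms without $\varphi_\ell$ are bounded by (A1) and (A2). For the convergence, note that $|z_{v_j}-z_v|_2\to0$ and $\varphi_{\ell_j}\to\varphi_\ell$ in $L^1(\Gamma)$, and apply (E). ∎

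**Lemma 4.5.** *Let $0<t_j\to0$, $\ell_j\rightharpoonup^*\ell$, $\|\pi_j-\bar u\|=O(t_j)$ and $X_{\ell_j}(\pi_j)=O(t_j^2)$. Suppose $h_j=t_j^{-1}[u-\bar u]_{\pi_j}\rightharpoonup h$ in $L^2(\Gamma)$. Then $s(\ell)=0$, $h\in W_\ell$, and*

$$|t_j^{-1}(y_{\pi_j}-\bar y)-z_h|_2\to0,\qquad t_j^{-2}r_{\ell_j}(\pi_j)\to B_\ell(h).$$

*Proof.* Lower semicontinuity gives $s(\ell)=0$. For $\psi=b,b_y,g_y$ and every $\varepsilon>0$,

$$|\Delta\psi-\bar\psi_u(u-\bar u)|\le\varepsilon|u-\bar u|+C_\varepsilon|u-\bar u|^2 .$$

Thus $t_j^{-1}[\Delta\psi]_{\pi_j}-\bar\psi_uh_j$ tends to zero in $L^1$. It is bounded in $L^2$, so $t_j^{-1}[\Delta\psi]_{\pi_j}\rightharpoonup\bar\psi_uh$ in $L^2$. Also $\|\varrho_j^b\|_2=o(t_j)$. In (3.2) we therefore have $f_j/t_j\rightharpoonup\bar b_uh$, and $z_j/t_j\to z_h$ by compactness. A Taylor expansion in $y$ then gives

$$t_j^{-2}\varrho_j^b\rightharpoonup\bar b_{yu}hz_h+\tfrac12\bar b_{yy}z_h^2\quad\text{in }L^1(\Gamma), \tag{4.10}$$

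and likewise for $g$.

Clearly $h=0$ where $u_a=u_b$. Moreover,

$$\frac{|\bar H_u^{\ell_j}h_j|}{1+|\varphi_{\ell_j}|}\le t_j^{-1}\big[\,|\Delta H^{\ell_j}|+C|u-\bar u|^2\big]_{\pi_j}\to0\quad\text{in }L^1(\Gamma).$$

The factor multiplying $h_j$ on the left is bounded and converges in measure. Hence $\bar H^\ell_uh=0$.

For $\chi\in C(\overline\Omega)$ we have

$$t_j^{-1}\int\chi z_j\,d\mu_j=\int N(\chi\mu_j)\,f_j/t_j .$$

The left side is $O(t_j)$. The integrands on the right are uniformly integrable by the last assertion of Lemma 4.3. Now (E), (4.9) and Fubini's theorem give $\int\chi z_h\,d\mu=0$. Thus $h\in W_\ell$. The limit of $t_j^{-2}r_{\ell_j}(\pi_j)$ follows from (4.10), (4.7), (E) and (A2). ∎

## 5. The second order optimality condition

The *critical cone* $\mathcal C$ consists of all $v\in L^2(\Gamma)$ with the following properties:

- $v\ge0$ where $\bar u=u_a$, and $v\le0$ where $\bar u=u_b$;
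- $E'(\bar y)z_v$ belongs to the closure of $\operatorname{cone}(K-E(\bar y))$;
- $\int z_v\,dm\le0$ for all measures $m\ge0$ on $\Sigma_b$ with $Nm\in L^2(\Gamma)$, and the opposite inequality holds for such measures on $\Sigma_a$;
- $v\in W_\ell$ and $\langle z^*,E'(\bar y)z_v\rangle=0$ for all $\ell\in\Lambda$.

The third property is the linearized state constraint, in a form that makes sense for discontinuous $z_v$. For $v\in\mathcal C$ we put

$$\mathcal Q(v)=\inf_{(t_j)}\ \sup_{\ell,\,p,\,(\ell_j)}\Big\{B_\ell(v)+(p,v)-\liminf_{j\to\infty}\frac{D(\ell_j,t_jp)}{t_j^2}\Big\}. \tag{5.1}$$

The infimum is over positive null sequences. The supremum is over $\ell\in\Lambda$, $p\in L^2(\Gamma)$ and sequences $\ell_j\rightharpoonup^*\ell$ in $\mathbf Z^*$.

**(SOC)** We have $\mathcal Q(v)>0$ for all $v\in\mathcal C\setminus\{0\}$, and there are $\ell^\circ\in\Lambda$ and $\delta>0$ with

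$$\Delta H^{\ell^\circ}(x,u)\ge\delta|u-\bar u(x)|^2\quad\text{for a.e. }x\in\Gamma\text{ and all }u\in U(x). \tag{5.2}$$

**Theorem 5.1.** *Let $(\bar y,\bar u)$ be feasible and assume (A1)–(A3). The following statements are equivalent.*

*(i) Condition (SOC) holds.*

*(ii) There are $\varepsilon,\delta,M>0$ such that*

$$J(u)+MV(u)\ge J(\bar u)+\delta\|u-\bar u\|_2^2 \tag{5.3}$$

*for all $u\in\mathcal U$ with $\|y_u-\bar y\|_{C(\overline\Omega)}<\varepsilon$.*

*(iii) There are $\varepsilon,\delta,M>0$ such that (5.3) holds for all $u\in\mathcal U$ with $\|u-\bar u\|_2<\varepsilon$.*

*Each of them implies:*

*(iv) There are $\varepsilon,\delta>0$ such that $J(u)\ge J(\bar u)+\delta\|u-\bar u\|_2^2$ for all feasible $u$ with $\|u-\bar u\|_2<\varepsilon$.*

*If (R) holds, all four statements are equivalent.*

*Proof.* Clearly (ii) implies (iii), and (iii) implies (iv). Under (R), statement (iv) and Lemma 4.1 give, for $u$ near $\bar u$,

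$$J(u)+CV(u)\ge J(\tilde u)\ge J(\bar u)+\tfrac\delta2\|u-\bar u\|_2^2-\delta CV(u),$$

which is (iii). Two implications remain.

**Sufficiency: (i) implies (ii).** Suppose that (ii) fails. Then there are $u_j\in\mathcal U$ with $z_j=y_{u_j}-\bar y\to0$ uniformly and

$$J(u_j)+jV(u_j)<J(\bar u)+t_j^2/j,\qquad t_j=\|u_j-\bar u\|_2>0 .$$

For large $j$, (3.4), (3.6) and (5.2) give

$$\delta t_j^2\le t_j^2/j-r_{\ell^\circ}(u_j). \tag{5.4}$$

As $|r_{\ell^\circ}(u_j)|\le C\|z_j\|_{C(\overline\Omega)}$, we have $t_j\to0$. For each $\ell\in\Lambda$, (4.6) and (4.7) yield

$$\tfrac34X_\ell(u_j)+(j-2\|\ell\|)V(u_j)\le Ct_j^2 .$$

So $X_\ell(u_j)=O(t_j^2)$ and $V(u_j)=o(t_j^2)$. Pass to a subsequence with $h_j=(u_j-\bar u)/t_j\rightharpoonup h$. By Lemma 4.5, $h\in W_\ell$ for all $\ell\in\Lambda$, and (5.4) gives $\delta\le-B_{\ell^\circ}(h)$. In particular $h\ne0$.

We check that $h\in\mathcal C$. The sign conditions pass to the weak limit. The condition on $E'(\bar y)z_h$ follows from $V(u_j)=o(t_j)$ and $|z_j/t_j-z_h|_2\to0$. For $m$ as in the definition of $\mathcal C$,

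$$\int z_h\,dm=\lim\,(Nm,f_j/t_j)=\lim t_j^{-1}\int z_j\,dm$$

has the required sign. Finally, for $\ell\in\Lambda$, (3.6) and $X_\ell(u_j)=O(t_j^2)$ give $\langle z^*,E(y_{u_j})-E(\bar y)\rangle\ge-Ct_j^2$. Hence $\langle z^*,E'(\bar y)z_h\rangle\ge0$, and $s(\ell)=0$ forces equality.

Since $\mathcal Q(h)>0$, there are $\ell\in\Lambda$, $p$ and $\ell_j\rightharpoonup^*\ell$ such that, along a further subsequence,

$$B_\ell(h)+(p,h)-\lim t_j^{-2}D(\ell_j,t_jp)>0. \tag{5.5}$$

By (3.5),

$$\int(\Delta H^{\ell_j}(\cdot,u_j))^-+s(\ell_j)\le D(\ell_j,t_jp)+t_j^2\|p\|_2=O(t_j^2).$$

Then (4.6) and (4.7) give $X_{\ell_j}(u_j)=O(t_j^2)$, so Lemma 4.5 applies to $(\ell_j)$. For large $j$, (3.4)–(3.6) imply

$$\begin{aligned}t_j^2/j&\ge\int\Delta H^{\ell_j}(\cdot,u_j)-s(\ell_j)+r_{\ell_j}(u_j)\\&\ge t_j^2(p,h_j)-D(\ell_j,t_jp)+r_{\ell_j}(u_j).\end{aligned}$$

Dividing by $t_j^2$ and passing to the limit contradicts (5.5).

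**Necessity: (iii) implies (i).** By density, (5.3) extends to relaxed controls. After doubling $M$,

$$J(\pi)-J(\bar u)+MV(\pi)\ge\delta\|\pi-\bar u\|^2+\tfrac M2V(\pi)\quad\text{if }\|\pi-\bar u\|<\varepsilon. \tag{5.6}$$

*Step 1: Growth of the Hamiltonian.* For $\pi\in\mathcal Y$, let $\pi_\lambda$ be the mixture of $\bar u$ and $\pi$ with weights $1-\lambda$ and $\lambda$. By (3.2), $y_{\pi_\lambda}=\bar y+\lambda N[\Delta b]_\pi+O(\lambda^2)$. Convexity of the distance gives

$$V(\pi_\lambda)\le\lambda\operatorname{dist}\big(G(\bar y)+G'(\bar y)N[\Delta b]_\pi,\mathbf K\big)+O(\lambda^2).$$

Insert $\pi_\lambda$ in (5.6), divide by $\lambda$, and let $\lambda\to0$. With the dual formula for the distance we obtain

$$\max_{\|\ell\|\le M}\Big\{\int[\Delta H^\ell-\delta|u-\bar u|^2]_\pi-s(\ell)\Big\}\ge0\qquad\forall\pi\in\mathcal Y .$$

The expression in braces is affine and continuous in $\pi$, and concave and weak\* upper semicontinuous in $\ell$. By the minimax theorem, one $\ell^\circ$ serves for all $\pi$. The choice $\pi=\bar u$ gives $s(\ell^\circ)=0$, and a measurable selection of pointwise minimizers gives (5.2). In particular,

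$$D(\ell^\circ,p)\le\|p\|_2^2/(4\delta). \tag{5.7}$$

It remains to prove $\mathcal Q(v)\ge\delta\|v\|_2^2$. Fix $v\in\mathcal C$, a positive null sequence $(t_j)$, and $\eta>0$.

*Step 2: A compact penalty.* Let $S$ be a compact, injective, self-adjoint operator on $L^2(\Gamma)$. We claim that, for large $\gamma$, all $\ell$ with $\|\ell\|\le M$ and $s(\ell)=0$ and all $h\in W_\ell$ satisfy

$$B_\ell(h)\le\tfrac\delta2\|h\|_2^2+\gamma\|Sh\|_2^2, \tag{5.8}$$

and, if $\ell\in\Lambda$,

$$\delta\|h\|_2^2+\gamma\|S(h-v)\|_2^2+B_\ell(v)-B_\ell(h)\ge\delta\|v\|_2^2-\eta. \tag{5.9}$$

Suppose (5.8) fails for $\gamma=i$ at $(\ell_i,h_i)$ with $\|h_i\|_2=1$, for every $i$. Then $Sh_i\to0$, so $h_i\rightharpoonup0$. Along a subsequence on which $\ell_i$ converges weak\*, Lemma 4.4 gives $B_{\ell_i}(h_i)\to0$, a contradiction.

Suppose (5.9) fails for $\gamma=i$ at $(\ell_i,h_i)$, for every $i$. Then (5.8), with a fixed $\gamma$, shows that $(h_i)$ is bounded and $S(h_i-v)\to0$. So $h_i\rightharpoonup v$. Along a subsequence, $\ell_i$ converges weak\* to an element of $\Lambda$, and Lemma 4.4 gives $B_{\ell_i}(v)-B_{\ell_i}(h_i)\to0$. This contradicts the weak lower semicontinuity of the norm. We fix $\gamma$ as in the claim.

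*Step 3: A fixed point.* Put

$$\mathcal Y_j=\{\pi\in\mathcal Y:\|\pi-\bar u\|^2\le t_j\},\qquad q_j(\pi)=\gamma S^2(t_jv-[u-\bar u]_\pi).$$

The set $\mathcal Y_j\times\{\|\ell\|\le M\}$ is convex and weak\* compact. To each of its points $(\pi,\ell)$ we assign all pairs $(\pi',\ell')$ such that

- $\pi'$ minimizes $\int[\Delta H^\ell-q_j(\pi)(u-\bar u)]_{\pi'}$ over $\mathcal Y_j$;
- $\ell'$ attains the maximum in (3.4).

This map has nonempty convex values. Its graph is closed, because $\varphi_\ell\in L^1(\Gamma)$, $q_j(\pi)\in L^2(\Gamma)$ and $G(y_\pi)\in\mathbf Z$ depend continuously on $(\pi,\ell)$, and $s$ is lower semicontinuous. By the Kakutani–Fan–Glicksberg theorem [12] it has a fixed point $(\pi_j,\ell_j)$.

Write $q_j=q_j(\pi_j)$, $\tau_j=\|\pi_j-\bar u\|$ and $r_j=r_{\ell_j}(\pi_j)$. Note that $\tau_j\to0$. From (3.6), (5.6) and the choice of $\ell_j$ we get, for large $j$,

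$$\int[\Delta H^{\ell_j}]_{\pi_j}-s(\ell_j)+r_j\ge\delta\tau_j^2+\tfrac M2V(\pi_j). \tag{5.10}$$

Moving mass of $\pi_j$ to $\bar u$ does not leave $\mathcal Y_j$. Minimality therefore gives

$$\Delta H^{\ell_j}\le q_j(u-\bar u)\qquad\pi_j\text{-a.e.} \tag{5.11}$$

*Step 4: $\tau_j=O(t_j)$.* By (5.11),

$$P_j:=\int[(\Delta H^{\ell_j})^+]_{\pi_j}\le\|q_j\|_2\,\tau_j\le C(t_j^2+\tau_j^2).$$

By (4.5) and the choice of $\ell_j$, $\int|z_j|\,d|\mu_j|\le s(\ell_j)+MV(\pi_j)$. With (5.10) we find

$$X_{\ell_j}(\pi_j)\le P_j+2\Big(\int[(\Delta H^{\ell_j})^-]_{\pi_j}+s(\ell_j)+\tfrac M2V(\pi_j)\Big)\le3P_j+2r_j .$$

Now (4.7) gives $X_{\ell_j}(\pi_j)\le C(t_j^2+\tau_j^2)$.

Suppose $\tau_j/t_j\to\infty$ along a subsequence. We may assume $\ell_j\rightharpoonup^*\ell$ and $[u-\bar u]_{\pi_j}/\tau_j\rightharpoonup h$, where $\|h\|_2\le1$. Then $q_j/\tau_j\to-\gamma S^2h$. Lemma 4.5 applies with $\tau_j$ in place of $t_j$, so (5.10) and (5.11) give $\delta\le B_\ell(h)-\gamma\|Sh\|_2^2$. This contradicts (5.8).

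*Step 5: Conclusion.* By Step 4, $\tau_j^2<t_j$ for large $j$. Thus $\pi_j$ minimizes its affine functional over all of $\mathcal Y$, and (5.10) yields

$$D(\ell_j,q_j)\le(q_j,[u-\bar u]_{\pi_j})+r_j-\delta\tau_j^2 .$$

Along a subsequence, $\ell_j\rightharpoonup^*\ell$, $[u-\bar u]_{\pi_j}/t_j\rightharpoonup h$, and $p_j:=q_j/t_j\to p:=\gamma S^2(v-h)$. By Lemma 4.5, $h\in W_\ell$ and

$$\limsup t_j^{-2}D(\ell_j,t_jp_j)\le(p,h)+B_\ell(h)-\delta\|h\|_2^2. \tag{5.12}$$

Lower semicontinuity of $D$ gives $\ell\in\Lambda$.

To replace $p_j$ by $p$, put $\lambda_j=\|p-p_j\|_2+1/j$ and $\ell_j'=(1-\lambda_j)\ell_j+\lambda_j\ell^\circ$. Then $\ell'_j\rightharpoonup^*\ell$, and $p=(1-\lambda_j)p_j+\lambda_jp_j'$ with $(p'_j)$ bounded. Convexity and (5.7) give

$$D(\ell_j',t_jp)\le D(\ell_j,t_jp_j)+o(t_j^2).$$

Set $\ell_j'=\ell$ for indices outside the subsequence. By (5.12), the supremum in (5.1) is at least

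$$B_\ell(v)-B_\ell(h)+(p,v-h)+\delta\|h\|_2^2 .$$

Since $(p,v-h)=\gamma\|S(h-v)\|_2^2$, this is at least $\delta\|v\|_2^2-\eta$ by (5.9). As $\eta$ and $(t_j)$ were arbitrary, $\mathcal Q(v)\ge\delta\|v\|_2^2$. ∎

**Remark 5.2.** Replacing $U(x)$ by $U(x)\cap[\bar u(x)-\rho,\bar u(x)+\rho]$ preserves (A1)–(A3) and (R). Under these assumptions, quadratic growth in an $L^\infty$-neighborhood is therefore equivalent to (SOC) for some $\rho>0$. This growth is the conclusion of [9, Theorem 5.1], so for our data the hypotheses of that theorem imply (SOC) for small $\rho$.

## 6. Explicit conditions and sharpness of (A3)

Let $\ell\in\Lambda$ satisfy (5.2), and let $v\in\mathcal C$. Then $\bar H^\ell_{uu}\ge2\delta$ where $v\ne0$. Hence the Hessian of the Lagrange function,

$$\mathcal L_\ell''(v)=\int\bar H^\ell_{uu}v^2+2B_\ell(v),$$

is well defined in $(-\infty,\infty]$.

**Proposition 6.1.** *Assume (A1)–(A3), and let $\ell,v$ be as above. Suppose that $\ell_t\rightharpoonup^*\ell$ and $(\varphi_{\ell_t}-\varphi_\ell)/t\to\psi$ in $L^\infty(\Gamma)$ as $t\downarrow0$. Then*

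$$\mathcal Q(v)\ge\tfrac12\mathcal L''_\ell(v)+(\psi,\bar b_uv)-\limsup_{t\downarrow0}t^{-2}s(\ell_t),$$

*provided the upper limit is finite.*

*Proof.* Let $p_i=\bar H^\ell_{uu}v$ on $\{\bar H^\ell_{uu}\le i\}$ and $p_i=0$ elsewhere. For $p=p_i+\psi\bar b_u$,

$$tp(u-\bar u)-\Delta H^{\ell_t}\le tp_i(u-\bar u)-\Delta H^\ell+o(t)|u-\bar u|+O(t)|u-\bar u|^2 .$$

By (5.2), the maximum of the right side over $U(x)$ is at most $Ct^2(1+p_i^2)$. For fixed $x$ it is attained within $O(t)$ of $\bar u(x)$, so by Taylor's formula it is at most $\frac12t^2p_iv+o(t^2)$. Fatou's lemma gives

$$\limsup t^{-2}D(\ell_t,tp)\le\tfrac12(p_i,v)+\limsup t^{-2}s(\ell_t).$$

Insert this in (5.1) and let $i\to\infty$. ∎

The choice $\ell_t=\ell$ gives a condition of the classical type. It needs neither (R), nor an extended cone, nor an integrability assumption on the adjoint state.

**Corollary 6.2.** *Assume (A1)–(A3). If $\ell\in\Lambda$ satisfies (5.2) and $\mathcal L''_\ell(v)>0$ for all $v\in\mathcal C\setminus\{0\}$, then statement (ii) of Theorem 5.1 holds.*

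The envelope term is obtained by moving the measure. Let $Y$ be a bounded Borel vector field that vanishes outside a compact subset of $\Sigma_b\cap\Omega$, near which $y_b$ is $C^2$. Let $\mu_t$ be the image of $\mu$ under $x\mapsto x+tY(x)$. The function $N(x,\cdot)$ is smooth in $\Omega$, uniformly for $x\in\Gamma$. So Proposition 6.1 applies to $\ell_t=(z^*,\mu_t)$ and gives

$$\mathcal Q(v)\ge\tfrac12\mathcal L_\ell''(v)+\int\Big(\nabla z_v\cdot Y-\tfrac12\nabla^2(y_b-\bar y)(Y,Y)\Big)\,d\mu .$$

Condition (SOC) depends only on the constraint sets, on $\Delta b$ and $\Delta g$, and on derivatives of order at most two at the reference pair. Without (2.5), these data no longer determine local optimality.

**Theorem 6.3.** *Let $n\ge5$ and $0\le\theta\le(n-5)/(n-2)$. On a suitable smooth domain there are two problems that share all the data just listed and satisfy (A1), (A2), (2.6), (R) and (SOC). In the first, quadratic growth holds at $\bar u$. In the second, $\bar u$ is not locally optimal even in $L^\infty(\Gamma)$.*

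*Proof.* Take a smooth domain whose boundary meets the unit ball in $\Gamma_0=\{x_n=0,\ |x|<1\}$. Put $\varphi=N_0(\cdot,0)\asymp|x|^{2-n}$, $b_0=\min\{|x|,1\}^{n-2}$, and

$$\omega(t)=(\log(e+1/t))^{-1/4},\qquad\Theta(y,u)=yu^2\,\omega(r)/r,\quad r=(y^2+u^2)^{1/2}.$$

The functions $\omega$, $t\omega'$ and $t^2\omega''$ tend to zero with $t$. Hence $\Theta$ is $C^2$ and vanishes at the origin together with its first and second derivatives. Also $\Theta_y=u^4\omega(r)/r^3+u^2y^2\omega'(r)/r^2\ge0$.

Omit $E$, and let $F=0$, $U(x)=[-1,1]$, $y_a=-\infty$, $y_b=|x|^{1/2}$, and

$$b=b_0u-a\,\Theta(y,u),\qquad g=\tfrac12u^2-\varphi b_0u .$$

In the first problem $a=0$, and in the second $a=b_0^{\theta/2}\chi_{\Gamma_0}$. Take $\bar u=0$, $\bar y=0$. Assumptions (A1), (A2) hold, and (2.6) follows from $|\Delta b_y|\le a|u|$. Condition (R) holds because $z_{-1}<0$ on $\overline\Omega$.

The Dirac measure at $0$ belongs to $\Lambda$, with $\Delta H=u^2/2$ and $B=0$. Taking $p=v$ in (5.1) gives $\mathcal Q(v)\ge\frac12\|v\|_2^2$, so (SOC) holds. In the first problem $J(u)=\frac12\|u\|_2^2-y_u(0)$, which gives quadratic growth.

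For the second problem, let $t\downarrow0$, $\rho=t^{1/(4n)}$, and

$$\Gamma_t=\{x\in\Gamma_0:\rho^{3/2}<|x|<\rho,\ x_1>|x|/2\}.$$

With a constant $\varepsilon>0$ to be fixed, put $u=\varepsilon t\omega(t)|x|^{(1-n)/2}$ on $\Gamma_t$ and $u=0$ on $\Gamma_0\setminus\Gamma_t$. Then

$$L:=\int_{\Gamma_t}u^2\asymp t^2|\log t|^{1/2}.$$

The function $z_0=\sinh x_1$ solves $-\Delta z_0+z_0=0$, with $\partial_\nu z_0=0$ on $\Gamma_0$ and $z_0(0)=0$. On $\Gamma\setminus\Gamma_0$ put $u=t\partial_\nu z_0+c_t$, where the constant $c_t$ is determined by $\int\varphi b_0u=L$.

We have $N_0(b_0u\chi_{\Gamma_t})=O(t\rho^{(n-1)/2})=O(t\rho^2)$ uniformly, so $c_t=O(t\rho^2)$. Moreover $\|u\|_\infty=O(t^{3/4})$, and the state satisfies $y=O(t)$ by comparison. As $|\Theta|\le|yu|=O(t^{7/4})$, it follows that $y=tz_0+O(t\rho^2)$.

For small $t$ we therefore have $t|x|/4\le y\le u$ and $u\ge t$ on $\Gamma_t$, so that $\Theta(y,u)\ge yu\,\omega(t)/\sqrt2$ there. The bound on $\theta$ gives $\varphi a|x|\ge c|x|^{(1-n)/2}$ on $\Gamma_0$. With $c_1>0$ independent of $\varepsilon$, we get

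$$y(0)=L-\int_{\Gamma_t}\varphi a\,\Theta(y,u)\le L-c_1L/\varepsilon .$$

Choose $\varepsilon=c_1$, so that $y(0)\le0$. Since $\|\partial_\nu y\|_\infty=O(t)$, we have $|y(x)-y(0)|\le Ct|x|^{1/2}$. Thus $u$ is feasible for small $t$. But

$$J(u)=\tfrac12\|u\|_2^2-L=-\tfrac12L+O(t^2)<0=J(\bar u).\qquad∎$$

## 7. Appendix

### 7.1. The Green function

The Neumann heat kernel of a bounded Lipschitz domain satisfies two-sided Gaussian bounds [13]. Integration against $e^{-t}$ gives $ck\le N_0\le Ck$. Estimate (2.4) follows from the upper bound and the local Hölder estimate for solutions with zero Neumann data; compare [10, Remark 3.8]. That local estimate holds for some $\alpha>0$ by the De Giorgi–Nash theorem. In $C^1$ domains it holds for every $\alpha<1$ by the $W^{1,p}$ estimates.

The comparison principle gives $0\le N\le N_0$, and

$$N(x,\eta)=N_0(x,\eta)+\int N_0(x,\zeta)\,\bar b_y(\zeta)\,N(\zeta,\eta)\,dS(\zeta). \tag{7.1}$$

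For $n=2$ the integral is bounded, which proves (3.1). Let $n\ge3$. The larger of $|x-\zeta|$ and $|\zeta-\eta|$ is at least $|x-\eta|/2$. Hence, for $0<\varepsilon<\lambda$ and $\lambda+\varepsilon<n-1$,

$$\int|x-\zeta|^{-\lambda}|\zeta-\eta|^{-\lambda}\,dS(\zeta)\le C|x-\eta|^{\varepsilon-\lambda}. \tag{7.2}$$

With $\lambda=n-2$, this proves (3.1). Next, (2.4) and $N_0\le Ck$ imply, for all $\zeta$,

$$|N_0(x,\zeta)-N_0(\xi,\zeta)|\le C|x-\xi|^\alpha\big(|x-\zeta|^{2-n-\alpha}+|\xi-\zeta|^{2-n-\alpha}\big).$$

Inserting this in (7.1) and using (7.2) with $\lambda=n-2+\alpha$ gives (2.4) for $N$.

### 7.2. Proof of Lemma 4.2

For $n=2$, both $w$ and $k(\cdot,\eta)$ are bounded in every $L^p(\Gamma)$, $p<\infty$, and $Tf=wNf$ has the required properties.

Let $n\ge3$ and $m=|\mu|$. Define $T$ by the kernel

$$T(x,\eta)=N(x,\eta)+\frac1{w(\eta)}\int k(x,\xi)\,|N(x,\eta)-N(\xi,\eta)|\,dm(\xi).$$

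Integrating $|z(x)|\le|z(\xi)|+|z(x)-z(\xi)|$ against $k(x,\xi)\,dm(\xi)$ gives (4.2).

Put $\lambda=(n-2)(1-\theta/2)-\alpha$. Condition (2.5) says that $2\lambda<n-1$. We can thus choose $1<p_0<(n-1)/(n-2)$ and $\sigma>2$ with

$$\lambda\sigma<n-1,\qquad\beta:=1-(n-1)\big(\tfrac12-\tfrac1\sigma\big)>0 .$$

If $2|x-\xi|>|x-\eta|$, then also $3|x-\xi|>|\xi-\eta|$. In this region the integrand in $T$ is at most $Ck(x,\eta)k(\xi,\eta)$; this is the argument behind the classical 3G inequality. In the complementary region we use (2.4). It follows that $T\le C(k+T_1)$, where

$$T_1(x,\eta)=\frac{|x-\eta|^{2-n-\alpha}}{w(\eta)}\int_{2|x-\xi|\le|x-\eta|}|x-\xi|^{2-n+\alpha}\,dm(\xi).$$

The weakly singular kernel $k$ maps $L^1(\Gamma)$ to $L^{p_0}(\Gamma)$ and, since $\beta>0$, $L^2(\Gamma)$ to $L^\sigma(\Gamma)$. It remains to treat $T_1$.

In its domain of integration, $|\xi-\eta|\le\frac32|x-\eta|$. Therefore

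$$T_1(x,\eta)\le C\int k(x,\xi)\,\frac{k(\xi,\eta)\,dm(\xi)}{w(\eta)} .$$

The measure on the right has mass at most one. By Minkowski's inequality, $\|T_1(\cdot,\eta)\|_{p_0}\le C$. This proves the first estimate in (4.1).

For the second, let $\rho=2^{-i}\operatorname{diam}\Omega$, $i\ge0$, and let $T_{1,\rho}$ be the part of $T_1$ with $\rho/2<|x-\eta|\le\rho$. Cover $\Gamma$ by balls $B$ of radius $\rho$, centered on $\Gamma$, whose doubles have bounded overlap. For $x\in B$, only $\xi,\eta\in2B$ contribute.

Write $m(2B)=\kappa\rho^{n-2}$, where we may assume $\kappa>0$, and set

$$I_s(x)=\frac1{m(2B)}\int_{2B}\Big(\frac\rho{|x-\xi|}\Big)^s\,dm(\xi).$$

Then $w(\eta)\ge c(1+\kappa)$ and $w(x)\ge\kappa I_{n-2}(x)$. As $\theta/2+1/\sigma\le1$, Hölder's inequality gives $I_{n-2-\alpha}\le I_{n-2}^{\theta/2}I_{\lambda\sigma}^{1/\sigma}$. Hence

$$w(x)^{-\theta/2}T_{1,\rho}(x,\eta)\le C\rho^{2-n}\,\frac{\kappa^{1-\theta/2}}{1+\kappa}\,I_{\lambda\sigma}(x)^{1/\sigma}\le C\rho^{2-n}I_{\lambda\sigma}(x)^{1/\sigma}.$$

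Since $\lambda\sigma<n-1$, we have $\int_{B\cap\Gamma}I_{\lambda\sigma}\le C\rho^{n-1}$. The Cauchy–Schwarz inequality on $2B\cap\Gamma$ now gives

$$\|w^{-\theta/2}T_{1,\rho}f\|_{L^\sigma(B\cap\Gamma)}\le C\rho^\beta\|f\|_{L^2(2B\cap\Gamma)} .$$

We sum the $\sigma$-th powers over the balls, using $\sigma\ge2$, and then sum the norms over $i$, using $\beta>0$. This completes the proof. ∎

### 7.3. Proof of Lemma 4.1

We use an iteration of Lyusternik type. By (R) and the generalized open mapping theorem [18], the set

$$\{G(\bar y)+G'(\bar y)z_{\hat u-\bar u}-\hat\kappa:\ \hat u\in\mathcal U,\ \hat\kappa\in\mathbf K\}$$

contains a ball around $0$. Contract $\hat u-\bar u$ and $\hat\kappa-G(\bar y)$ by a small common factor, and use $N\Delta b(\cdot,\hat u)-z_{\hat u-\bar u}=O(\|\hat u-\bar u\|_\infty^2)$. This gives $\rho>0$ such that every $\xi\in\mathbf Z$ with $\|\xi\|=\rho$ admits $\hat u\in\mathcal U$ and $\hat\kappa\in\mathbf K$ with

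$$\|G(\bar y)+G'(\bar y)N\Delta b(\cdot,\hat u)-\hat\kappa-\xi\|\le\rho/4. \tag{7.3}$$

Let $u$ be near $\bar u$, with $V(u)>0$. Choose $\kappa\in\mathbf K$ with $\|\kappa-G(y_u)\|\le\frac32V(u)$, and write $\kappa-G(y_u)=\lambda\xi$ with $\|\xi\|=\rho$. Take $\hat u,\hat\kappa$ from (7.3). Let $\pi$ be the mixture of $u$ and $\hat u$ with weights $1-\lambda$ and $\lambda$.

The difference $y_\pi-y_u$ solves a Robin problem with datum $\lambda(b(\cdot,y_u,\hat u)-b(\cdot,y_u,u))$. Its coefficient is bounded and nonnegative, and tends to $-\bar b_y$ in every $L^p(\Gamma)$, $p<\infty$, as $\|u-\bar u\|_2\to0$. Hence, uniformly in $\hat u$,

$$y_\pi-y_u=\lambda\big(N\Delta b(\cdot,\hat u)+o(1)\big)\quad\text{in }C(\overline\Omega).$$

Since also $\kappa-G(\bar y)=o(1)$, (7.3) gives

$$V(\pi)\le\|G(y_\pi)-(1-\lambda)\kappa-\lambda\hat\kappa\|\le\lambda(\rho/4+o(1))<\tfrac12V(u).$$

Moreover $|J(\pi)-J(u)|+\|\pi-u\|^2\le C\lambda$. By density there is $u'\in\mathcal U$ with

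$$V(u')\le\tfrac12V(u),\qquad|J(u')-J(u)|+\|u'-u\|_2^2\le CV(u).$$

Repeat this step, stopping if the violation vanishes. The increments decrease geometrically in $L^2(\Gamma)$ and sum to at most $CV(u)^{1/2}$. If $u$ is close enough to $\bar u$, the iterates therefore stay in the neighborhood where the step is valid. Their limit is the required $\tilde u$. ∎

## References

[1] Bayen, T., Bonnans, J. F., and Silva, F. J.: Characterization of local quadratic growth for strong minima in the optimal control of semi-linear elliptic equations. Trans. Amer. Math. Soc. 366 (2014), pp. 2063–2087.

[2] Bonnans, J. F. and Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer, New York, 2000.

[3] Casas, E.: Boundary control of semilinear elliptic equations with pointwise state constraints. SIAM J. Control Optim. 31 (1993), pp. 993–1006.

[4] Casas, E.: Necessary and sufficient optimality conditions for elliptic control problems with finitely many pointwise state constraints. ESAIM Control Optim. Calc. Var. 14 (2008), pp. 575–589.

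[5] Casas, E., Chrysafinos, K., and Mateos, M.: Optimal control of a class of reaction-diffusion systems with pointwise state constraints. arXiv:2610.08114.

[6] Casas, E., de los Reyes, J. C., and Tröltzsch, F.: Sufficient second-order optimality conditions for semilinear control problems with pointwise state constraints. SIAM J. Optim. 19 (2008), pp. 616–643.

[7] Casas, E., Mateos, M., and Rösch, A.: New second order sufficient optimality conditions for state constrained parabolic control problems. arXiv:2401.17621.

[8] Casas, E., Mateos, M., and Vexler, B.: New regularity results and improved error estimates for optimal control problems with state constraints. ESAIM Control Optim. Calc. Var. 20 (2014), pp. 803–822.

[9] Casas, E., Tröltzsch, F., and Unger, A.: Second order sufficient optimality conditions for some state-constrained control problems of semilinear elliptic equations. Preprint 97-19, TU Chemnitz (whose numbering we follow); SIAM J. Control Optim. 38 (2000), pp. 1369–1391.

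[10] Choi, J. and Kim, S.: Neumann functions for second order elliptic systems with measurable coefficients. arXiv:1112.2436.

[11] Christof, C. and Wachsmuth, G.: No-gap second-order conditions via a directional curvature functional. SIAM J. Optim. 28 (2018), pp. 2097–2130.

[12] Glicksberg, I. L.: A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. Proc. Amer. Math. Soc. 3 (1952), pp. 170–174.

[13] Gyrya, P. and Saloff-Coste, L.: Neumann and Dirichlet Heat Kernels in Inner Uniform Domains. Astérisque 336, 2011.

[14] Kawasaki, H.: An envelope-like effect of infinitely many inequality constraints on second-order necessary conditions for minimization problems. Math. Programming 41 (1988), pp. 73–96.

[15] Levitin, E. S., Milyutin, A. A., and Osmolovskii, N. P.: Conditions of high order for a local minimum in problems with constraints. Russian Math. Surveys 33 (1978), no. 6, pp. 97–168.

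[16] Rockafellar, R. T.: Generalized second derivatives of convex functions and saddle functions. Trans. Amer. Math. Soc. 322 (1990), pp. 51–77.

[17] Warga, J.: Optimal Control of Differential and Functional Equations. Academic Press, New York, 1972.

[18] Zowe, J. and Kurcyusz, S.: Regularity and stability for the mathematical programming problem in Banach spaces. Appl. Math. Optim. 5 (1979), pp. 49–62.
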